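# How Much Can Mobile Agents Accelerate Gossip Among Unmodified Sensors?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gossip is studied in a network of $n$ static sensors, which run plain pairwise averaging, and $m$ mobile agents, which jump to uniformly random locations. Sarwate and Dimakis showed that accuracy $\epsilon$ on the two-dimensional torus takes $\Theta(\frac{n^2}{m}\log\epsilon^{-1})$ exchanges if the mobile agents also run plain averaging. Here the mobile agents alone are reprogrammed: after hearing a sensor's value, they may reply with any real number. A linear rule with one extra register is shown to need only $O(\frac{n^{3/2}}{\sqrt m}\log\frac n\epsilon)$ exchanges when $m\le cn$, where $c>0$ is a constant. Conversely, when $m\le cn/\log^4 n$ and $\epsilon\le 1/200$, every strategy that cannot foresee future exchanges needs $\Omega(\frac{n^{3/2}}{\sqrt m}\log\epsilon^{-1})$ of them, even if it sees the entire state of the network. The bounds match for $\epsilon\le 1/n$. Corresponding bounds are obtained for tori of every fixed dimension. On every large connected regular graph, one mobile agent is enough to average in $O(n^{5/3}\log\frac n\epsilon)$ exchanges.

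## I. Introduction

In a gossip algorithm, the nodes of a network compute the mean of their measurements through repeated local exchanges. In the basic version [2], two neighbors replace their values by their average. A sensor then needs no routing table, no common clock and only one register. The price is slow convergence: a grid of $n$ sensors uses $\Theta(n^2\log\epsilon^{-1})$ exchanges.

Sarwate and Dimakis [1] asked how many mobile agents must be added to such a grid to obtain a given speedup. They proved that $m\le n$ fully mobile agents save a factor of order exactly $m$, so that a bounded number of them changes only the constant. They also suggested that changing the exchange rule might give more than mobility alone. Their model has a natural place for such a change, since the few mobile agents can be reprogrammed even when the deployed sensors cannot. We ask how far their bound can be improved in this way.

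Earlier acceleration methods change the program of the sensors. Geographic gossip [3] and path averaging [4] rely on multihop routing. The accelerated gossip of Even et al. [5] gives every node a second register and a common clock. The closest idea to our algorithm is due to Narayanan [6], [7], who moves a large multiple of a difference between two nodes and lets local averaging spread it out. His algorithms keep such updates stable by letting the affected clusters equilibrate between them, and the sensors cooperate in forming these clusters. Control of gossip through a fixed set of nodes is studied in [8]. We know of no earlier lower bound that allows the mobile agents to behave arbitrarily.

**Main Results:** Our first result is a rule for the mobile agents that averages on the torus in $O(n^{3/2}m^{-1/2}\log(n/\epsilon))$ exchanges, for $m\le cn$. It requires that a mobile agent hear the sensor before replying and know $n/m$ up to a constant factor. It uses no positions, clocks or schedule. In particular, a single mobile agent lowers the exponent of $n$ from $2$ to $3/2$.

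Our second result is that this rule is order-optimal as long as the sensors are unmodified, for $m\le cn/\log^4n$ and $\epsilon\le1/n$. The lower bound allows nonlinear and unbounded replies, unlimited memory, and free access to all sensor values. Our third result concerns agents that choose their own routes but know only the values they have heard. For $m\le cn$ they still need $\Omega(n^{3/2}m^{-1/2})$ exchanges, even at constant accuracy.

The spectral method of [1] does not apply to nonlinear replies. Moment bounds are also insufficient, because a strategy could succeed with high probability while making huge errors when it fails. Our main lower bound therefore uses a bounded potential function. Its underlying principle, that random actuation limits what feedback can achieve, is familiar in stochastic control [9]. The upper bound works with a moment of order strictly between $1$ and $2$, a device known from multiplicative cascades [10]. It combines a martingale inequality [11] with Nash inequalities [12], which have been applied to plain averaging in [13].

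## II. Network model and preliminaries

### A. Time model

We use the asynchronous model of [1], [2]. Time is divided into slots, and in each slot one uniformly chosen node initiates one exchange. The number of slots is thus the number of exchanges. Messages are real numbers and are never lost.

### B. Network and mobility model

Let $\mathcal G$ be a connected $\Delta$-regular graph on $n$ vertices, with $\Delta\ge2$. A static *sensor* sits at each vertex. There are also $m$ *mobile agents*, where $1\le m\le n$. In each slot the mobile agents jump to independent uniform vertices. The initiator, chosen among all $n+m$ nodes, then picks a uniform partner among the other nodes at its own vertex or an adjacent one. On the two-dimensional torus this is the model of added mobile agents in [1].

Sensor $i$ holds a value $x_i(t)$, and mobile agent $a$ holds an estimate $y_a(t)$. The goal is to compute the mean $\bar x$ of all $n+m$ initial values. The behavior of the sensors is fixed: in every exchange a sensor sends $x_i$, receives a number $z$, and sets
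$$x_i\leftarrow (x_i+z)/2 .$$
An exchange between a sensor and a mobile agent is a *contact*. In a contact the mobile agent speaks second. A *strategy* specifies its reply $z$ and the estimates $y_a$. We consider two classes.

1. In a *causal* strategy the mobility is as above. Replies and estimates may depend on all initial values, on all slots up to and including the current one, and on independent randomness.
2. In a *steered* strategy the mobile agents also choose their positions before each slot. Their decisions may depend on their own initial values, on every value any of them has heard, on which pairs have communicated so far, and on independent randomness.

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_p$ for the $\ell_p$ norm. Logarithms are natural, and $0<\epsilon\le1/2$.

## III. Algorithm and main results

### A. The algorithm

Our causal strategy, the *carry rule*, has one parameter, the gain $g$. Besides $y_a$, each mobile agent holds a load $r_a$, initially zero.

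1. Two sensors average their values.
2. Two mobile agents average their estimates and keep their loads.
3. In a contact between $a$ and $i$, the mobile agent computes $\delta=x_i-y_a$ and replies $z=y_a+2r_a-2g\delta$. The simultaneous updates are
$$x_i\leftarrow x_i-\tfrac12\delta+r_a-g\delta,\qquad y_a\leftarrow y_a+\tfrac12\delta,\qquad r_a\leftarrow g\delta. \tag{1}$$

Thus the agent averages as usual, drops its old load, and picks up $g$ times the difference it observed. The sum $\sum_i x_i+\sum_a(y_a+r_a)$ is conserved. For $g=0$ this is the algorithm of [1].

For any strategy, define the relative error
$$\operatorname{err}(t)=\frac{\|(x(t),y(t))-\bar x\mathbf 1\|}{\|(x(0),y(0))\|}.$$
The averaging time $T_{\rm ave}(\epsilon)$ is the least $T$ such that $\mathbb P(\operatorname{err}(t)\ge\epsilon)\le\epsilon$ for all $t\ge T$ and all nonzero initial vectors. Under plain averaging the error never increases, so this agrees with the definition in [1].

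### B. Main results

Fix a dimension $D\ge1$ and put
$$\tau=(n/m)^{2/(D+2)}.$$
In the following statements, $c>0$ and all implied constants depend only on $D$.

- On the $D$-dimensional torus with $m\le cn$, the carry rule with a suitable gain has
$$T_{\rm ave}(\epsilon)=O\big(n\tau\log(n/\epsilon)\big).$$
- On the same torus with $m\le cn/(\log n)^{D+2}$ and $\epsilon\le1/200$, every causal strategy has
$$T_{\rm ave}(\epsilon)=\Omega\big(n\tau\log\epsilon^{-1}\big).$$
- On the same torus with $m\le cn$, every steered strategy has $T_{\rm ave}(1/4)=\Omega(n\tau)$.
- On every connected regular graph with $m\le cn$, the carry rule with a suitable gain has
$$T_{\rm ave}(\epsilon)=O\big(n(n/m)^{2/3}\log(n/\epsilon)\big).$$

## IV. Upper and lower bounds on convergence time

### A. Convergence analysis

Let $L$ be the normalized Laplacian of $\mathcal G$, so that $v^TLv=\frac1\Delta\sum_{\{i,j\}}(v_i-v_j)^2$, the sum running over edges. For an edge $e=\{i,j\}$ put $b_e=(\mathbf e_i-\mathbf e_j)/\sqrt2$. Averaging along $e$ multiplies $x$ by $W_e=I-b_eb_e^T$. This matrix is an orthogonal projection. It is also doubly stochastic, so it does not increase any $\ell_p$ norm. For a uniform edge,
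$$\mathbb E[b_eb_e^T]=L/n. \tag{2}$$

**Lemma 1.** Under uniform mobility the communicating pairs are i.i.d. over slots. With probability $q_0\ge1/6$ the pair is a uniform edge of $\mathcal G$ (a *static slot*). With probability $q\in[\frac m{4n},\frac{2m}n]$ it is a uniform pair $(a,i)$ of a mobile agent and a sensor. Otherwise it consists of two mobile agents. Moreover, for any fixed positions of the mobile agents, a contact has probability at most $2m/n$.

*Proof.* Let $B_i$ be the number of mobile agents at or next to vertex $i$. All closed neighborhoods have $\Delta+1$ vertices. Hence the law of $B_i$ does not depend on $i$, and the number of other mobile agents near a given one is independent of that agent's position. This gives the uniformity.

Since $\mathbb EB_i\le\Delta+1$, Jensen's inequality gives $q_0\ge\frac n{n+m}\cdot\frac\Delta{2\Delta+1}\ge\frac16$. In the same way, a mobile initiator picks a sensor with probability at least $1/2$, so $q\ge m/(4n)$.

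For fixed positions, $\sum_iB_i=m(\Delta+1)$. A contact then has probability at most
$$\frac1{n+m}\Big(m+\sum_i\frac{B_i}{\Delta+B_i}\Big)\le\frac1n\Big(m+\sum_i\frac{B_i}{\Delta+1}\Big)=\frac{2m}n.\qquad\blacksquare$$

### B. Lower bounds

The idea is to follow many slow modes at once. The sensors damp these modes only slowly, and a contact can alter them in only one direction.

Let $\mathcal U\perp\mathbf 1$ be a subspace of dimension $d\ge1$ spanned by eigenvectors of $L$ with eigenvalues at most $\Lambda$. Let $\Pi$ be the orthogonal projection onto $\mathcal U$, and define
$$\rho=\min_i\|\Pi\mathbf e_i\|^2,\qquad \kappa=\max_e\|\Pi b_e\|^2 .$$
Both are at most $1$, and $\kappa>0$ because $\mathcal G$ is connected.

**Theorem 1 (Causal strategies).** Suppose $\rho>0$, and put
$$\Gamma_0=\frac\Lambda n+\frac{6m}{n^2\rho},\qquad \Gamma=\Gamma_0+\frac{4m}n\exp\Big(-\frac18\sqrt{\rho/\kappa}\Big).$$
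The following hold for every causal strategy.

(a) If $\Gamma\le1/2$ and $\epsilon\le1/200$, then $T_{\rm ave}(\epsilon)\ge\frac1{4\Gamma}\log\epsilon^{-1}$.

(b) If $\Gamma_0\le1$, some initial vector has $\mathbb E\operatorname{err}(t)\ge(1-\Gamma_0)^t$ for all $t$.

*Proof.* Let $x(0)$ be a unit vector in $\mathcal U$ and let $y(0)=0$. Then $\bar x=0$ and $\operatorname{err}(t)\ge\|x(t)\|$. To a sensor state $x$ associate
$$H=1+\kappa\|x\|^2,\qquad w=\frac{\|\Pi x\|}{4\sqrt H}.$$
The potential is $f(w)$, where
$$f(w)=\begin{cases}w,&0\le w\le1,\\ 2-e^{1-w},&w>1.\end{cases}$$
This function is increasing, concave and bounded by $2$. It satisfies $wf'(w)\le f(w)$ and $f(w)\ge2-e^{1-w}$. Since $e^wf'(w)$ is nondecreasing, integration gives
$$f(w+k)-f(w)\ge f'(w)(1-e^{-k})\ge f'(w)(k-k^2)\qquad(|k|\le1,\ w+k\ge0). \tag{3}$$

A superscript $+$ denotes a quantity after one slot. We will show that, conditionally on the past,
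$$\mathbb Ef(w^+)\ge(1-\Gamma)f(w). \tag{4}$$
We may assume $\Pi x\ne0$. An exchange between two mobile agents leaves $w$ unchanged, so two cases remain.

*Case 1: a static slot.* Here $x^+=x-\langle x,b\rangle b$ with $b=b_e$. The concavity of $f$ will be offset by the decrease of $H$. Put
$$u=\frac{\Pi x}{\|\Pi x\|},\qquad \zeta=\frac{\langle x,b\rangle\langle u,b\rangle}{4\sqrt H}.$$
Then
$$\|\Pi x^+\|\ge\langle u,x^+\rangle=4\sqrt H\,(w-\zeta). \tag{5}$$
Since $\langle u,b\rangle^2=\langle u,\Pi b\rangle^2\le\kappa$, we have $16\zeta^2\le\kappa\langle x,b\rangle^2/H<1$. Thus $|\zeta|<1/4$ and
$$H^+=H-\kappa\langle x,b\rangle^2\le H(1-16\zeta^2).$$
Together with (5), this gives $w^+\ge\max(w-\zeta,0)\,(1+8\zeta^2)$. We claim that
$$f(w^+)\ge f(w)-f'(w)\zeta. \tag{6}$$

If $w-\zeta\le1/2$, then $w\le3/4$. Hence $f(w^+)\ge w-\zeta=f(w)-f'(w)\zeta$.

If $w-\zeta>1/2$, then $w^+\ge w+k$ with $k=-\zeta+4\zeta^2$. Here $|k|\le2|\zeta|$, so $k-k^2\ge-\zeta$, and (3) gives (6).

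By (2) and the invariance of $\mathcal U$ under $L$,
$$\mathbb E\zeta=w\,u^TLu/n\le w\Lambda/n. \tag{7}$$
Therefore $\mathbb Ef(w^+)\ge(1-\Lambda/n)f(w)$ in this case.

*Case 2: a contact.* Here $x^+=x+h\mathbf e_i$, where $i$ is uniform and $h$ is an arbitrary real number that may depend on $i$. Define
$$\theta_i=\frac{2(\Pi x)_i^2}{\rho\|\Pi x\|^2},\qquad \eta_i=\frac{\kappa x_i^2}H,\qquad \sigma_i=\theta_i+\eta_i .$$
These do not depend on $h$. Their means satisfy $\mathbb E\theta_i=2/(n\rho)$ and $\mathbb E\eta_i\le1/n$, so $\mathbb E\sigma_i\le3/(n\rho)$. For every $h$,
$$\|\Pi x^+\|^2\ge\|\Pi x\|^2+2h(\Pi x)_i+\rho h^2\ge(1-\theta_i)\|\Pi x\|^2+\tfrac12\rho h^2, \tag{8}$$
$$H^+=H+\kappa(2hx_i+h^2)\le(1+\eta_i)H+2\kappa h^2 .$$
A ratio of two sums is at least the smaller of the two termwise ratios, and $(1-\theta_i)/(1+\eta_i)\ge1-\sigma_i$. With $w_*=\frac18\sqrt{\rho/\kappa}$ we obtain
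$$(w^+)^2\ge\min\{(1-\sigma_i)w^2,\ w_*^2\}.$$
If $\sigma_i\le1$, it follows that $w^+\ge(1-\sigma_i)\min(w,w_*)$. By concavity and the bound $f\le2$,
$$f(w^+)\ge(1-\sigma_i)f(w)\frac{f(w_*)}2\ge(1-\sigma_i-2e^{-w_*})f(w).$$
The final bound is trivial if $\sigma_i>1$. Hence in this case
$$\mathbb Ef(w^+)\ge\Big(1-\frac3{n\rho}-2e^{-w_*}\Big)f(w).$$

The two cases and the bound $q\le2m/n$ prove (4).

Initially $f(w)=1/(4\sqrt{1+\kappa})\ge1/6$. At time $T=T_{\rm ave}(\epsilon)$ we have $w\le\epsilon/4$ with probability at least $1-\epsilon$, so $\mathbb Ef(w)\le\epsilon/4+2\epsilon$. Thus
$$e^{-2\Gamma T}\le(1-\Gamma)^T\le13.5\,\epsilon\le\sqrt\epsilon,$$
which proves (a).

For (b), note that (5) and (7) give $\mathbb E\|\Pi x^+\|\ge(1-\Lambda/n)\|\Pi x\|$ in a static slot. In a contact, (8) gives $\|\Pi x^+\|\ge(1-\theta_i)\|\Pi x\|$. Hence $\mathbb E\|\Pi x(t)\|\ge(1-\Gamma_0)^t$. $\blacksquare$

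Theorem 1 uses the fact that a contact lands on a random sensor. Steered agents escape this constraint, but they must first learn the state. The next proof uses the standard Gaussian argument for adaptive linear measurements [14].

**Theorem 2 (Steered strategies).** Every steered strategy has
$$T_{\rm ave}(1/4)\ge\frac1{12000}\min\Big\{\frac n\Lambda,\frac{nd}m\Big\}.$$

*Proof.* Let $T$ be the integer part of the right side. Generate the slots from i.i.d. seeds as follows. A seed contains the initiator and an independent uniform number. If the initiator is a sensor $i$, the seed also contains a uniform neighboring sensor, called the *proposal*. The uniform number overrides the proposal with probability $B_i/(\Delta+B_i)$, and in that case selects a nearby mobile agent. If the initiator is mobile, the uniform number selects its partner. This reproduces the model under any steering.

Let $P_t$ be the ordered product of the matrices $W_e$ of all proposals up to time $t$, overridden or not. It depends only on the seeds, and $\mathbb EP_t=(I-L/(n+m))^t$. For a unit eigenvector $\phi\in\mathcal U$,
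$$\mathbb E\|P_T\phi-\phi\|^2\le2-2\,\mathbb E\langle\phi,P_T\phi\rangle\le2\Lambda T/n. \tag{9}$$

Let $x(0)$ be a standard Gaussian vector in $\mathcal U$, and let $y(0)=0$. At each contact, reveal the value of the sensor involved. If a proposal was overridden, also reveal the value of the proposed sensor. By Lemma 1, the number $K$ of values revealed up to time $T$ has $\mathbb EK\le4mT/n$.

Condition on the seeds and on the randomness of the strategy. In each slot, the difference between the actual and the proposed update is determined by the revealed values. By induction, so is $x(t)-P_tx(0)$. Each newly revealed value is therefore an affine function of $x(0)$ whose coefficients are determined by the earlier ones. Successive Gaussian conditioning now gives
$$x(0)=\hat x+v,\qquad x(T)=\tilde x+P_Tv .$$
Here $\hat x$ and $\tilde x$ are determined by the revealed values. Given those values, $v$ is standard Gaussian on a subspace of $\mathcal U$ that is orthogonal to $\hat x$ and has codimension at most $K$.

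Consequently $\mathbb E\|\hat x\|^2=d-\mathbb E\|v\|^2\le\mathbb EK$. The conditional covariance of $v$ is at most $\Pi$, so (9) gives $\mathbb E\|P_Tv-v\|^2\le2d\Lambda T/n$. Hence
$$\mathbb E\|P_Tv-x(0)\|^2\le\frac{4d\Lambda T}n+\frac{8mT}n\le\frac d{1000}.$$
By Markov's inequality, $\|P_Tv-x(0)\|^2\ge d/200$ has probability at most $1/5$. By the Chernoff bound for a chi-square variable, $\|x(0)\|^2\le d/50$ has probability at most $(e/50)^{d/2}<1/4$. So the event $\|P_Tv\|\ge\frac12\|x(0)\|$ has probability greater than $1/2$.

This event and the conditional law of $v$ are invariant under $v\mapsto-v$. At least one of the vectors $\tilde x\pm P_Tv$ has norm at least $\|P_Tv\|$. Therefore $\mathbb P(\operatorname{err}(T)\ge1/2)>1/4$. The same then holds for some fixed $x(0)$, and so $T_{\rm ave}(1/4)\ge T+1$. $\blacksquare$

### C. Upper bounds

We say that $\mathcal G$ satisfies a *Nash inequality* with dimension $D\ge1$ and constant $A$ if
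$$\|v\|^{2+4/D}\le A\,(v^TLv)\,\|v\|_1^{4/D}\qquad\text{for all }v\perp\mathbf1. \tag{10}$$
In this subsection $c$ and $C$ denote positive constants that depend only on $D$ and $A$.

**Theorem 3 (The carry rule).** Suppose (10) holds. There is $\omega_0=\omega_0(D,A)>0$ such that, if $g\ge1$ and
$$\omega:=g^{1+2/D}\,m/n\le\omega_0,$$
then the carry rule satisfies $\mathbb E\operatorname{err}(t)\le Cn\exp\big(-\frac{gmt}{32n^2}\big)$ for every initial vector. Consequently
$$T_{\rm ave}(\epsilon)\le C\,\frac{n^2}{gm}\log\frac n\epsilon .$$

On average, each contact damps every nonconstant mode by about $g/n$. It also leaves a spike of relative size $g$, which a later contact may hit and amplify again. We control this feedback in the moment of order
$$p=1+\frac1{2D}.$$
For $D=2$, the same calculation with second moments would lose a logarithmic factor.

*Proof.* The rule commutes with adding a constant to all values and estimates, and subtracting $\bar x$ does not increase the initial norm. We may therefore assume that $\bar x=0$ and that the initial vector has norm $1$. Put
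$$\alpha=\frac{g+1/2}n,\qquad\gamma=\alpha q,\qquad\beta=\frac qm .$$
We take $\omega_0\le1/4$, so that $\gamma/\beta=\alpha m\le2\omega\le1/2$. By Lemma 1,
$$\frac{gm}{4n^2}\le\gamma\le\frac{3gm}{n^2}.$$
Let $\mu=\frac1n\sum_ix_i$ and $\xi=x-\mu\mathbf1$. We track four moments:
$$X_t=\frac{\mathbb E\|x(t)\|_p^p}n,\quad \Xi_t=\frac{\mathbb E\|\xi(t)\|_p^p}n,\quad Y_t=\frac{\mathbb E\|y(t)\|_p^p}m,\quad R_t=\frac{\mathbb E\|r(t)\|_p^p}{mg^p}.$$

*Step 1: the mobile agents.* Each mobile agent is in a contact with probability $\beta$, and its partner is then a uniform sensor. Averaging two estimates does not increase $\|y\|_p$. So (1) and convexity give
$$Y_{t+1}\le\Big(1-\frac\beta2\Big)Y_t+\frac\beta2X_t,\qquad R_{t+1}\le(1-\beta)R_t+2\beta(X_t+Y_t). \tag{11}$$
Conservation of the sum gives $n\mu=-\sum_a(y_a+r_a)$. As $gm/n\le\omega$, it follows that $\mathbb E|\mu(t)|^p\le2\omega(Y_t+R_t)$. Hence
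$$X_t\le2\,\Xi_t+4\omega(Y_t+R_t). \tag{12}$$

*Step 2: the spreading of a spike.* Let $P_{s,t}$ be the ordered product of the matrices $W_e$ of the static slots in $(s,t]$. Let $N_{s,t}$ be the number of contacts in $(s,t]$, and put
$$Q_{s,t}=(1-\alpha)^{N_{s,t}}P_{s,t},\qquad \mathbf d_i=\mathbf e_i-\tfrac1n\mathbf1 .$$
We claim that for every sensor $i$ and every $k\ge0$,
$$\mathbb E\|Q_{s,s+k}\mathbf d_i\|_p^p\le Ce^{-\gamma k/2}\Big(\frac n{k+1}\Big)^{1/4}. \tag{13}$$

Write $v_k=P_{s,s+k}\mathbf d_i$ and $\varphi_k=\mathbb E\|v_k\|^2$. Then $v_k\perp\mathbf1$, $\|v_k\|_1\le2$ and $\varphi_0\le1$. By (2), (10) and Jensen's inequality,
$$\varphi_{k+1}=\varphi_k-\frac{q_0}n\mathbb E[v_k^TLv_k]\le\varphi_k-\frac cn\varphi_k^{1+2/D}.$$
By convexity of $z\mapsto z^{-2/D}$, the quantity $\varphi_k^{-2/D}$ grows by at least $2c/(Dn)$ in each slot. Thus $\varphi_k\le C(n/(k+1))^{D/2}$.

Hölder's inequality gives
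$$\|v_k\|_p^p\le\|v_k\|_1^{2-p}\|v_k\|^{2(p-1)}\le2\|v_k\|^{1/D}.$$
Also $\mathbb E(1-\alpha)^{N_{s,s+k}}=(1-\gamma)^k$. By the Cauchy–Schwarz and Jensen inequalities, the left side of (13) is therefore at most $2(1-\gamma)^{k/2}\varphi_k^{1/(2D)}$. This proves (13).

*Step 3: the sensors.* If slot $s$ is a contact between $a$ and $i$, then
$$\xi(s)=\xi(s-1)+h_s\mathbf d_i,\qquad h_s=r_a-(g+\tfrac12)(x_i-y_a),$$
where $h_s$ is computed from the state at time $s-1$.

Condition on the type of every slot and on the edge of every static slot. The matrices $Q_{s,t}$ are then fixed, while the pairs $(a,i)$ in the contacts remain independent and uniform. Since $\sum_i\mathbf d_i=0$ and $\sum_ix_i\mathbf d_i=\xi$, the mean of $h_s\mathbf d_i$ given the past is $-\alpha\xi(s-1)$.

Put $M_s=h_s\mathbf d_i+\alpha\xi(s-1)$ in a contact, and $M_s=0$, $h_s=0$ in other slots. The $M_s$ are martingale differences, and
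$$\xi(t)=Q_{0,t}\,\xi(0)+\sum_{s=1}^tQ_{s,t}M_s. \tag{14}$$

The inequality of von Bahr and Esseen [11] states that real martingale differences $Z_s$ satisfy $\mathbb E|\sum_sZ_s|^p\le2\sum_s\mathbb E|Z_s|^p$ for $1\le p\le2$. Apply it to each coordinate of the sum in (14). Subtracting a conditional mean multiplies a $p$-th moment by at most $2^p$. Removing the conditioning, we get
$$n\,\Xi_t\le2\,\mathbb E\|Q_{0,t}\xi(0)\|_p^p+16\sum_{s=1}^t\mathbb E|h_s|^p\,\max_i\mathbb E\|Q_{s,t}\mathbf d_i\|_p^p .$$
Here we used that $Q_{s,t}$ is independent of the first $s$ slots. Moreover,
$$\mathbb E|h_s|^p\le Cqg^p(X_{s-1}+Y_{s-1}+R_{s-1}).$$
With (13) and $\Xi_0\le4X_0$, this yields
$$\Xi_t\le8e^{-\gamma t}X_0+C\frac{qg^p}n\sum_{s=1}^te^{-\gamma(t-s)/2}\Big(\frac n{t-s+1}\Big)^{1/4}(X_{s-1}+Y_{s-1}+R_{s-1}). \tag{15}$$

*Step 4: combining the estimates.* Fix $T$. Put $X^*=\max_{t\le T}e^{\gamma t/4}X_t$, and define $\Xi^*,Y^*,R^*$ in the same way. All four are finite. Since $e^{\gamma/4}\le1+\beta/4$ and $R_0=0$, induction in (11) gives
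$$Y^*\le Y_0+4X^*,\qquad R^*\le8(X^*+Y^*). \tag{16}$$
After multiplication by $e^{\gamma t/4}$, the total weight of the sum in (15) is at most
$$C\frac{qg^p}n\sum_{k\ge1}e^{-\gamma k/4}\Big(\frac nk\Big)^{1/4}\le C\gamma\,g^{1/(2D)}\,n^{1/4}\gamma^{-3/4}=C\big(g^{2/D}n\gamma\big)^{1/4}\le C\omega^{1/4}.$$
Hence $\Xi^*\le8X_0+C\omega^{1/4}(X^*+Y^*+R^*)$. Substituting this and (16) into (12) gives
$$X^*\le16X_0+C\omega^{1/4}(X^*+Y_0).$$
Choose $\omega_0$ so that the last coefficient is at most $1/2$. Then $X^*+Y^*\le C(X_0+Y_0)\le2C$, uniformly in $T$.

Since $\|\cdot\|\le\|\cdot\|_p$, we conclude that
$$\mathbb E\operatorname{err}(t)^p\le nX_t+mY_t\le Cne^{-\gamma t/4}.$$
Therefore $\mathbb E\operatorname{err}(t)\le Cne^{-\gamma t/8}$. The bound on $T_{\rm ave}$ follows from Markov's inequality. $\blacksquare$

## V. Examples revisited

### A. The torus

**Corollary 1.** Let $\mathcal G$ be the nearest-neighbor torus $\mathbb Z_N^D$ with $n=N^D$, and let $\tau=(n/m)^{2/(D+2)}$. There are constants $c,C>0$, depending only on $D$, such that the following hold for $1\le m\le cn$.

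(a) The carry rule with $g=(\omega_0n/m)^{D/(D+2)}$ has $\mathbb E\operatorname{err}(t)\le Cne^{-t/(Cn\tau)}$ and $T_{\rm ave}(\epsilon)\le Cn\tau\log(n/\epsilon)$.

(b) For every causal strategy, some initial vector has $\mathbb E\operatorname{err}(t)\ge(1-\frac{85}{n\tau})^t$ for all $t$.

(c) If $m\le n/(72\log n)^{D+2}$ and $\epsilon\le1/200$, every causal strategy has $T_{\rm ave}(\epsilon)\ge\frac1{356}\,n\tau\log\epsilon^{-1}$.

(d) Every steered strategy has $T_{\rm ave}(1/4)\ge n\tau/C$.

*Proof.* The torus satisfies (10) with dimension $D$ and a constant depending only on $D$ (see the Appendix). So (a) follows from Theorem 3 once $c\le\omega_0$.

For the lower bounds, take $c$ small enough that $\tau>16$, which also forces $n>64$. Put $J=\lceil N/\sqrt\tau\rceil$. Since $\sqrt\tau\le N$, we have $J\le2N/\sqrt\tau<N/2$. Let $\mathcal U$ be the real space spanned by the sine and cosine modes with frequencies $k\in\{-J,\dots,J\}^D\setminus\{0\}$. The eigenvalue at frequency $k$ is $\frac1D\sum_j(1-\cos\frac{2\pi k_j}N)$, and for these frequencies
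$$1-\cos\frac{2\pi k_j}N\le\Lambda:=\frac{8\pi^2}\tau .$$
Translation invariance gives $\rho=d/n\ge J^D/n\ge\tau^{-D/2}$. For an edge $e$ in direction $j$,
$$\|\Pi b_e\|^2=\frac1n\sum_k\Big(1-\cos\frac{2\pi k_j}N\Big)\le\rho\Lambda,$$
so $\frac18\sqrt{\rho/\kappa}\ge\sqrt\tau/72$.

Because $m/n=\tau^{-1-D/2}$, we get $\Gamma_0\le(8\pi^2+6)/(n\tau)\le85/(n\tau)$. Theorem 1(b) gives (b).

Under the hypothesis of (c) we have $\sqrt\tau\ge72\log n$. Then $\Gamma\le\Gamma_0+4m/n^2\le89/(n\tau)$, and Theorem 1(a) gives (c).

Finally, $n/\Lambda=n\tau/(8\pi^2)$ and $nd/m\ge n\tau$, so Theorem 2 gives (d). $\blacksquare$

For $D=2$, $m\le cn/\log^4n$ and $\epsilon\le1/n$, the best averaging time over all causal strategies is therefore
$$\Theta\Big(\frac{n^{3/2}}{\sqrt m}\log\epsilon^{-1}\Big).$$
In this range, reprogramming the mobile agents improves the bound of [1] by a factor of order $\sqrt{n/m}$ and no more. Parts (a) and (b) also determine the order of the best exponential decay rate of the expected error for all $m\le cn$.

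### B. The cycle and general regular graphs

**Corollary 2.** There are absolute constants $c,C>0$ such that, on every connected regular graph and for $1\le m\le cn$, the carry rule with $g=(cn/m)^{1/3}$ has
$$T_{\rm ave}(\epsilon)\le Cn\,(n/m)^{2/3}\log(n/\epsilon).$$

*Proof.* Every such graph satisfies (10) with $D=1$ and $A=40$ (see the Appendix). Apply Theorem 3 with $c=\omega_0(1,40)$. $\blacksquare$

This gain requires no knowledge of the topology. By Corollary 1(c) with $D=1$, the exponent $2/3$ cannot be lowered. In particular, for the cycle with one mobile agent and $\epsilon\le1/n$, the best causal averaging time is $\Theta(n^{5/3}\log\epsilon^{-1})$. The bound in [1] for this example is $O(n^2\log\epsilon^{-1})$.

In this example the carry rule also improves on the guarantee of [5], although that algorithm modifies every node. The rate guaranteed there is $\sqrt{\lambda/(2R_{\max})}$. Here $\lambda$ is the spectral gap of the Laplacian weighted by the pair probabilities, and $R_{\max}$ is the largest effective resistance between a communicating pair. A cosine on the cycle, set to zero at the mobile agent, shows that $\lambda=O(n^{-2})$. A tent function of height $1$ and width $\sqrt n$ has energy $O(n^{-3/2})$, so $R_{\max}=\Omega(n^{3/2})$. That rate is thus $O(n^{-7/4})$, while the carry rule attains order $n^{-5/3}$.

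## VI. Discussion and future directions

When the mobile agents run plain averaging, their effect is described by a spectral gap. When they are programmable, the number of slow modes matters as well. In $n\tau$ slots the sensors of a $D$-dimensional torus leave about $n\tau^{-D/2}$ modes undamped, while the mobile agents make about $m\tau$ contacts. The optimal time scale is the one at which these two counts agree.

Two gaps remain in our bounds on the averaging time. At constant accuracy, the upper and lower bounds differ by a factor $\log n$. For steered agents we have not determined the dependence on $\epsilon$.

The speedup also has a cost. Sensor values may temporarily move far outside the range of the measurements, and we give no mean-square guarantee. It would be useful to understand the effect of quantized messages and of lost replies. Extensions to irregular networks, such as random geometric graphs, and to mobility with memory are also open.

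## Appendix

We verify (10) in the two cases used above. Both arguments are standard; see [12] and [15, Ch. 6]. Let $v\perp\mathbf1$ be nonzero.

*The torus.* Represent frequencies with $|k_j|\le N/2$. The eigenvalue at $k$ is at least $8\|k\|^2/(DN^2)$. Hence, for every $\lambda>0$, at most $C_Dn\lambda^{D/2}$ nonzero frequencies have eigenvalue at most $\lambda$. Each coefficient of $v$ in the orthonormal Fourier basis has squared modulus at most $\|v\|_1^2/n$. Splitting Parseval's sum at $\lambda$ gives
$$\|v\|^2\le C_D\lambda^{D/2}\|v\|_1^2+\frac{v^TLv}\lambda .$$
Choose $\lambda$ so that the first term equals $\|v\|^2/2$. This gives (10) with $A=2(2C_D)^{2/D}$.

*Regular graphs.* Changing sign if necessary, let $M=v_i=\|v\|_\infty$. Put $S=\{j:v_j>M/2\}$. Then $|S|\le2\|v\|_1/M$, and $S$ has a nonempty complement.

If $|S|\le\Delta/2$, at least $\Delta/2$ neighbors of $i$ lie outside $S$. Hence $v^TLv\ge M^2/8$.

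Otherwise, take a shortest path $i=i_0,i_1,\dots,i_\ell$ to the complement of $S$. The closed neighborhoods of the vertices $i_0,i_3,i_6,\dots$ with index at most $\ell-2$ are disjoint and contained in $S$. So $\ell\le1+3|S|/\Delta\le5|S|/\Delta$. The Cauchy–Schwarz inequality along the path gives
$$v^TLv\ge\frac{M^2}{4\ell\Delta}\ge\frac{M^2}{20|S|}.$$

In both cases $M^3\le40\,(v^TLv)\|v\|_1$. Therefore
$$\|v\|^6\le M^3\|v\|_1^3\le40\,(v^TLv)\,\|v\|_1^4,$$
which is (10) with $D=1$ and $A=40$.
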